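# The Price of Graph-Relational Alignment under Label Shift: Vertex Cover Laws for Sparse Domain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-relational domain adaptation (GRDA) replaces uniform alignment of domains by a weaker condition determined by a domain graph. Its guarantee that optimal encoders preserve the label assumes that all domains have the same label distribution. We study how far this guarantee extends when they do not. Take $N$ equally likely domains on a graph of average degree $\bar d\ge1$, with $K$ noiseless classes. Let each domain's label distribution be within KL divergence $\ell\le\frac12\log N$ of the pooled one. Uniform alignment then costs about $\ell$ in worst-case cross-entropy, averaged over all domains. For encoders that satisfy GRDA's optimality condition exactly, we prove that the worst-case unavoidable cost is $\tau^*\ell/N$ when $e^\ell\le K\le N$, and $\tau\ell/N$ when $K\ge Ne^\ell$. Here $\tau^*$ and $\tau$ are the fractional and ordinary vertex cover numbers, and both formulas have additive error $O(1+\log\bar d+\log\log N)$. Thus, for large shifts on sparse graphs, GRDA saves at least half of the cost when classes are few. When classes are many, its worst case is no better than that of uniformly aligning a vertex cover.

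## 1 Introduction

Making encodings independent of the domain conflicts with predicting a label that depends on the domain (Zhao et al., 2019). If the encoding $\mathbf e$ is independent of the domain index $u$, every predictor of the label $y$ has cross-entropy at least
$$H(y|\mathbf e)\ge I(y;u|\mathbf e)=I(y,\mathbf e;u)\ge I(y;u).$$

Xu et al. (2022) proposed GRDA as a more flexible alternative. The domains are the nodes of a graph, and the encoder only has to hide whether two encodings come from adjacent domains. They proved that an encoder can do so while keeping all label information. That result, Theorem 4.2 as stated and proved in their appendix, assumes $u\perp y$. Under this assumption, uniform alignment also keeps a noiseless label intact. The theorem therefore leaves open how much the graph helps when uniform alignment is costly.

One might hope that the assumption could be weakened to "adjacent domains have similar label distributions." We show that it cannot. On a chain or a regular graph, such a shift still costs essentially $\frac12I(y;u)$. We then determine how much a sparse graph can save in general. With equally likely domains, noiseless labels and average degree $\bar d\ge1$, our contributions are the following:

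- We approximate the least cross-entropy of a GRDA-optimal encoder by an explicit convex program. For $K\le N$ classes, the additive error is $O(1+\log\bar d+\log\log K)$ for every label shift.
- For shifts of size $\ell\le\frac12\log N$ and $e^\ell\le K\le N$, we show that the worst-case cost is $\tau^*\ell/N$, up to $O(1+\log\bar d+\log\log N)$.
- For the same range of $\ell$ and $K\ge Ne^\ell$, we show that it is $\tau\ell/N$, with the same error. There are connected bounded-degree graphs on which the worst-case saving is then an arbitrarily small fraction of $\ell$.

## 2 Related Work

**The Cost of Uniform Alignment.** Zhao et al. (2019) bound the joint error of invariant encodings from below under label shift. Zhao et al. (2022) analyze the corresponding cross-entropy trade-off. The strong functional representation lemma (Li & El Gamal, 2018) shows that the lower bound $I(y;u)$ is attainable up to $\log(1+I(y;u))+O(1)$, and Zamani et al. (2024) apply that lemma to fair representations. For noiseless labels, these results impose linear constraints on $p(\mathbf e|u,y)$. GRDA imposes quadratic constraints, and our Theorem 4.1 is an analogue of the lemma for them.

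**Relaxed and Structured Alignment.** Wu et al. (2019) relax alignment to a density ratio bound. Wang et al. (2020) treat continuously indexed domains, and Liu et al. (2023) treat taxonomies. The closest work is Xu et al. (2022), who derive GRDA's optimality condition and specialize it to cliques, stars and chains. We know of no earlier quantitative bound on the label information lost under that condition.

**Techniques.** Our encoder begins with random binning, a standard way to make correlated sources nearly independent (Yassaee et al., 2014), and then repairs the error exactly. Spreading pairs of symbols evenly over edges is related to harmonious coloring (Edwards, 1997). Our many-class lower bound uses the deletion method (Janson & Ruciński, 2004), the inequality of van den Berg & Kesten (1985), and concentration for self-bounding functions (Boucheron et al., 2013).

## 3 Method

We first fix the setting and then define the quantity to be analyzed.

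### 3.1 Problem Setting and Notation

The domain index $u$ is uniform on $[N]$. The domain graph $G$ is simple and undirected, with adjacency matrix $\mathbf A$, degrees $d_u$, and average degree $\bar d\ge1$. Put $\rho=\bar d/N$. Sums over $u,v$ run over ordered pairs.

The label lies in $[K]$, where $K\ge2$. Its distribution is $\mu_u$ in domain $u$ and $\mu=N^{-1}\sum_u\mu_u$ overall. We call $\boldsymbol\mu=(\mu_u)_u$ the *label profile*. We ignore labels with $\mu(a)=0$ and write $\gamma_u(a)=\mu_u(a)/\mu(a)$.

We assume that $y$ is a function of the input $(\mathbf x,u)$, and that $\mathbf x$ has no atoms given $(u,y)$. Every kernel $p(\mathbf e|u,y)$ with finite range is then realized by an encoder $\mathbf e=E(\mathbf x,u,\mathbf A)$. The lower bounds do not need these two assumptions.

A *fractional vertex cover* is a vector $x\in[0,1]^N$ with $x_u+x_v\ge1$ on every edge. The minimum of $\sum_ux_u$ is $\tau^*$, and the minimum over $0/1$ vectors is $\tau$. Always $\tau^*\le N/2$, with equality for regular graphs.

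Logarithms are natural, and constants in $O(\cdot)$ are absolute. We write
$$\eta_n=1+\log\bar d+\log(1+\log n).$$

### 3.2 The Price of Graph-Relational Alignment

**Optimal Encoders.** The discriminator receives the encodings $\mathbf e,\mathbf e'$ of independent samples from domains $u,u'$, and predicts $\mathbf A_{uu'}$. Let $q(\mathbf e)\in\mathbb R^N$ be the posterior distribution of $u$ given $\mathbf e$. We call an encoder *optimal* if it satisfies the condition in Theorem 4.1 of Xu et al. (2022):
$$q(\mathbf e)^\top\mathbf A\,q(\mathbf e')=\rho\quad\text{almost surely.}\tag{1}$$
Equivalently, the *gap* $\varepsilon=I(\mathbf A_{uu'};\mathbf e,\mathbf e')$ is zero. The gap is the advantage, in cross-entropy, of an unrestricted pair discriminator over a constant one.

**Price.** We define
$$P(G,\boldsymbol\mu)=\inf_{E\text{ optimal}}H(y|\mathbf e),\qquad
W(G,\ell,K)=\sup\Big\{P(G,\boldsymbol\mu):\max_u\mathrm{KL}(\mu_u\|\mu)\le\ell\Big\},$$
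where the supremum is over profiles on $[K]$. The loss is averaged over source and target domains together. Lower bounds on $P$ apply to every training procedure that achieves (1). Upper bounds assert that a good encoder exists, not that it can be learned without target labels.

## 4 Theory

We first analyze the price of a given profile, then its worst case, and finally some example graphs. **The proofs are in Appendix A.**

### 4.1 Analysis of the Price

For an encoder, let
$$c_u(a)=\mathbb E[-\log p(y|\mathbf e)\mid u,\ y=a],\qquad \bar q^{\,a}=\mathbb E[q(\mathbf e)\mid y=a],$$
with $c_u(a)=0$ if $\mu_u(a)=0$. Then $H(y|\mathbf e)=\mathbb E\,c_u(y)$. Let $\mathcal Q$ be the closed convex hull of the support of $q(\mathbf e)$. It contains every $\bar q^{\,a}$ and the uniform vector $\pi$.

**Lemma 4.1 (Domain Posteriors).**

1. *Every encoder satisfies $N\bar q^{\,a}_u\ge\gamma_u(a)e^{-c_u(a)}$.*
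2. *An optimal encoder satisfies $q^\top\mathbf Aq'=\rho$ for all $q,q'\in\mathcal Q$.*
3. *An encoder with finite range and distribution $p+\xi_u$ in domain $u$ is optimal if*
$$\textstyle\sum_u\xi_u=0,\qquad\sum_ud_u\xi_u=0,\qquad\sum_{u,v}\mathbf A_{uv}\xi_u\xi_v^\top=0.$$

The first two parts suggest a convex program in variables $c_u(a)\ge0$:
$$\Phi(G,\boldsymbol\mu)=\min\Big\{\mathbb E\,c_u(y):\ \sum_{u,v}\mathbf A_{uv}\gamma_u(a)\gamma_v(b)e^{-c_u(a)-c_v(b)}\le N\bar d\ \text{ for all }a,b\Big\}.\tag{2}$$
With few classes on a sparse graph, these inequalities are essentially the only obstruction.

**Theorem 4.1 (Price of a Label Profile).** *Every encoder with gap $\varepsilon$ satisfies*
$$H(y|\mathbf e)\ge\Phi(G,\boldsymbol\mu)-\log\big(1+K\sqrt{\varepsilon/\rho}\big).$$
*Moreover,*
$$\Phi(G,\boldsymbol\mu)\le P(G,\boldsymbol\mu)\le\Phi(G,\boldsymbol\mu)+\log(1+K/N)+O(\eta_K).$$

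The program lets the two ends of an edge share the cost of hiding it.

**Corollary 4.1 (Fractional Covers).** *If $K\le N$, every fractional vertex cover $x$ gives*
$$P(G,\boldsymbol\mu)\le\frac1N\sum_ux_u\,\mathrm{KL}(\mu_u\|\mu)+O(\eta_K).$$
*In particular, $P(G,\boldsymbol\mu)\le\frac12I(y;u)+O(\eta_K)$.*

On a nearly regular graph with slowly varying labels, the factor $\frac12$ cannot be improved.

**Corollary 4.2 (Smooth Label Shift).** *Let $\Delta$ be the maximum degree. Let $\bar v$ be the average total variation distance between $\mu_u$ and $\mu_v$ over edges $uv$, and put $\delta=1-(1-\bar v)\bar d/\Delta$. For every $K$,*
$$P(G,\boldsymbol\mu)\ge\frac12I(y;u)-\frac\delta2\Big(1+\log\frac K\delta\Big),$$
*where the last term is zero if $\delta=0$.*

Our main result shows that, in the worst case, sharing the cost stops helping once there are many classes.

**Theorem 4.2 (Vertex Cover Laws).** *Let $0\le\ell\le\frac12\log N$.*

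*(a) If $e^\ell\le K\le N$, then*
$$W(G,\ell,K)=\frac{\tau^*}{N}\,\ell+O(\eta_N).$$

*(b) If $K\ge Ne^\ell$, then*
$$W(G,\ell,K)=\frac{\tau}{N}\,\ell+O(\eta_N).$$

Both error terms are two-sided. They are $o(\ell)$ whenever $\log\bar d+\log\log N=o(\ell)$.

The upper bound in (b) comes from an encoder that aligns a minimum vertex cover uniformly. For the lower bound, each class occurs in a random set of domains. We show that an optimal encoder can then save a significant amount only on two independent sets and a few exceptional domains. The two sets induce a bipartite graph, where fractional covers are no smaller than ordinary ones.

### 4.2 Implications for Example Graphs

**Star Graphs.** Here $\tau=\tau^*=1$, so both formulas give $W=O(1+\log\log N)$. A star removes almost the whole cost of a large shift.

**Chain Graphs.** Here $\tau=\tau^*=\lfloor N/2\rfloor$, so both formulas give $W=\ell/2+O(1+\log\log N)$. The obstruction already appears with two classes. Let $N\ge4$ be even, and let the label record which half of the chain contains $u$. Then $\delta=2/N$, and every optimal encoder has
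$$H(y|\mathbf e)\ge\frac12\log2-\frac{1+\log N}{N}.$$
Nearly half of the label is lost, although the label distributions agree across every edge but one.

**Rings with Wider Neighborhoods.** Fix $r\ge2$, and let $N\ge2r$ be a multiple of $r$. Join each domain on a ring to the $r-1$ nearest domains on either side. Then $\tau^*=N/2$ and $\tau=(1-1/r)N$. The leading term of the price rises from $\ell/2$ in regime (a) to $(1-1/r)\ell$ in regime (b). In particular, Corollary 4.1 is false without a restriction on $K$.

**Cliques.** On a clique, (1) forces uniform alignment (Xu et al., 2022, Corollary 4.2). For $y=u$ the price is therefore $\log N$, while the constant $c=\frac12\log\frac N{N-1}$ is feasible in (2). An error of order $\log\bar d$ is thus necessary in Theorem 4.1.

## 5 Conclusion

For large label shifts with $\ell\le\frac12\log N$ on sparse graphs, the worst-case price of GRDA's optimality condition is set by a vertex cover. The cover is fractional for $e^\ell\le K\le N$ and integral for $K\ge Ne^\ell$. We have not determined the transition inside the window $N<K<Ne^\ell$. We have also proved the many-class lower bound only for encoders that satisfy (1) exactly. Extending it to approximate optima and to restricted discriminators remains open.

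## A Proof

### A.1 Lemma 4.1 (Domain Posteriors)

Bayes' rule and Jensen's inequality give
$$N\mu(a)\bar q^{\,a}_u=\mathbb E[p(a|\mathbf e)\mid u]\ge\mu_u(a)\,\mathbb E[p(a|\mathbf e)\mid u,y=a]\ge\mu_u(a)e^{-c_u(a)}.\tag{3}$$
This is part 1. For part 2, identity (1) extends to all pairs in the support by continuity, and then to $\mathcal Q$ by bilinearity. In part 3, $p$ is the marginal law of the encoding, and
$$q(z)^\top\mathbf Aq(z')=\frac{\sum_{u,v}\mathbf A_{uv}(p(z)+\xi_u(z))(p(z')+\xi_v(z'))}{N^2p(z)p(z')}=\rho.\qquad\square$$

### A.2 Theorem 4.1 (Price of a Label Profile)

**Lower bound.** Sample labels independently from $p(y|\mathbf e)$ and $p(y|\mathbf e')$. Their joint law is $\mu\otimes\mu$. By the equality in (3), their law given $\mathbf A_{uu'}=1$ is
$$\widehat M(a,b)=\mu(a)\mu(b)\,(\bar q^{\,a})^\top\mathbf A\bar q^{\,b}/\rho.$$
Data processing and the Hellinger bound on KL give
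$$\varepsilon/\rho\ge\mathrm{KL}(\widehat M\|\mu\otimes\mu)\ge\Big(\sqrt{\widehat M(a,b)}-\sqrt{\mu(a)\mu(b)}\Big)^2.$$
With $s=\sqrt{\varepsilon/\rho}$, it follows that $\widehat M(a,b)\le(\mu(a)+s)(\mu(b)+s)$. By Lemma 4.1(1), $c_u(a)+\log(1+s/\mu(a))$ is feasible in (2). By Jensen's inequality, its cost is at most $H(y|\mathbf e)+\log(1+Ks)$.

**Upper bound.** Fix a minimizer $c$ of (2), and put $T=\lceil100\bar d(1+\log K)\rceil$. If $N<2T^5$, a constant encoder suffices, since $\log K\le\log(K/N)+\log(2T^5)$. Otherwise let
$$m=\min\{K,\lfloor N/(2T^5)\rfloor\},\qquad n=\lfloor N/(2T^5m)\rfloor.$$
Then $N/(4T^5)\le mn\le N/(2T^5)$ and $K/m\le1+4T^5K/N$. The encoding will be uniform on $[m]$.

*Step 1: frozen, reserved and active domains.* Freeze all domains of degree at least $T$. If fewer than $N/T$ edges join the remaining domains, freeze their endpoints too, and reserve nothing.

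Otherwise, orient these edges arbitrarily. At least $N/T^3$ of them have the same ordered pair of degrees in $G$. Choose an induced matching among those greedily. Each choice excludes fewer than $2T^2$ edges, so we can choose $mn$ edges. Reserve their endpoints, and freeze all other neighbors of reserved domains.

In either case, group the remaining domains by their degree in $G$, and freeze each group with fewer than $N/T^2$ members. The other groups are *active*. At most a fraction $4\bar d/T$ of the domains are not active. Fix a proper coloring $\chi(u)\in[T]$ of the active domains.

*Step 2: random binning.* Let $h=\lceil\log K\rceil$. For each index $i=(\chi,j,a)$, with $\chi\in[T]$ and $0\le j\le h$, put
$$\theta_i=\min\{1,\lceil mT^{21}e^j\mu(a)\rceil/m\}\quad\text{if }j<h,\qquad\theta_i=1\quad\text{if }j=h.$$
Choose independent uniform subsets $S_i\subseteq[m]$ of size $\theta_im$, and let $Y_i(z)=\mathbb 1[z\in S_i]/\theta_i-1$. For an active domain $u$, define
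$$i(u,a)=\big(\chi(u),\ \min\{\lceil c_u(a)\rceil,h\},\ a\big).$$
Set $w_{ui}=\mu_u(a)$ if $u$ is active, $i=i(u,a)$ and $\theta_i<1$. Set $w_{ui}=0$ otherwise. Whenever $w_{ui}>0$, we have $\theta_i\ge T^{21}e^{j}\mu(a)$ and $j\ge c_u(a)$.

Let $g_u=\sum_iw_{ui}Y_i$. In an active domain $u$, a uniform element of $S_{i(u,y)}$ has law $(1+g_u)/m$.

For fixed $z$, the variables $Y_i(z)$ are independent and centered. Their absolute values and variances are at most $1/\theta_i$. If $\sum_i|\beta_i|\le B$ and $|\beta_i|\le\kappa\theta_i$, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_i\beta_iY_i(z)\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{3\kappa B}\Big),\qquad 0<s\le B.\tag{4}$$

Let $\bar g_u$ be the average of $g_v$ over the group containing $u$. Apply (4) with $B=1$ and $\kappa=T^{-19}$ to require
$$|\bar g_u(z)|\le T^{-8}.\tag{5}$$

Next fix two distinct colors and two symbols $z,z'$. Let $i$ range over indices of the first color and $i'$ over those of the second. Put
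$$M_{ii'}=\frac1{N\bar d}\sum_{u,v}\mathbf A_{uv}w_{ui}w_{vi'}.$$
Feasibility of $c$ gives $M_{ii'}\le T^{-42}\theta_i\theta_{i'}$. The entries sum to at most $1$. Active degrees are below $T$, so row $i$ sums to at most $T^{-20}\theta_i$, and column $i'$ to at most $T^{-20}\theta_{i'}$.

Let $Z_i=\sum_{i'}M_{ii'}Y_{i'}(z')$. We use (4) three more times.

- With $B=s=T^{-20}\theta_i$ and $\kappa=T^{-42}\theta_i$, require $|Z_i|\le T^{-20}\theta_i$ for each $i$.
- With $B=s=1$ and $\kappa=T^{-20}$, require $|\sum_iZ_i|\le1$. Since $|Y_{i'}|\le2+Y_{i'}$, this gives $\sum_i|Z_i|\le3$.
- Condition on sets of the second color that meet these two requirements. With $B=3$ and $\kappa=T^{-20}$, require $|\sum_iZ_iY_i(z)|\le T^{-9}$.

In total there are at most $4T^3K^2$ requirements. Each contributes at most $2e^{-T^2/9}$ to the failure probability, so some choice of the sets meets them all. Fix such a choice. Summing over pairs of colors gives
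$$\Big|\sum_{u,v}\mathbf A_{uv}g_u(z)g_v(z')\Big|\le N\bar d\,T^{-7}\le NT^{-6}.\tag{6}$$

*Step 3: exact repair.* Domain $u$ will have encoding law $(1+f_u)/m$. Set $f_u=0$ on frozen domains and $f_u=(1-1/T)(g_u-\bar g_u)$ on active domains. For an active domain,
$$1+f_u=(1-1/T)(1+g_u)+\big[1/T-(1-1/T)\bar g_u\big],$$
and the bracket is nonnegative by (5). We realize this law by outputting a uniform element of $S_{i(u,y)}$ with probability $1-1/T$, and otherwise sampling in proportion to the bracket. In frozen and reserved domains, the encoding ignores the label.

The vectors $f_u$ sum to zero on each active group. Define
$$\Gamma=\sum_{u,v\text{ active}}\mathbf A_{uv}f_uf_v^\top.$$
This matrix is symmetric, with zero row and column sums. By (5) and $|g_u|\le2+g_u$, we have $\sum_u|g_u(z)|\le3N$. Expanding $\Gamma$ and using (5) and (6) gives
$$|\Gamma(z,z')|\le NT^{-6}+6NT^{-7}+NT^{-15}\le2mn.$$

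If nothing was reserved, no two active domains are adjacent, so $\Gamma=0$. Otherwise assign $n$ reserved oriented edges $(v,v')$ to each $z\in[m]$, and on them set
$$f_v=m\,\mathbb 1_{\{z\}}-1,\qquad f_{v'}=-\frac{\Gamma(z,\cdot)}{2mn}.$$
Both vectors have mean zero and entries at least $-1$, so they define distributions.

The vectors at the tails sum to zero, as do those at the heads. All tails have the same degree, as do all heads. Hence $\sum_uf_u=\sum_ud_uf_u=0$. The sum of $f_vf_{v'}^\top$ over the reserved oriented edges is $-\Gamma/2$, and so is its transpose. Every other edge at a reserved domain leads to a frozen domain. Therefore $\sum_{u,v}\mathbf A_{uv}f_uf_v^\top=0$, and the encoder is optimal by Lemma 4.1(3).

*Step 4: prediction.* On seeing $z$, predict $a$ with probability proportional to
$$\psi(a,z)=\frac1K+\sum_{\chi,j}e^{-j}\,\mathbb 1[z\in S_{(\chi,j,a)}].$$
Since $\mathbf e$ is uniform,
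$$\mathbb E\sum_a\psi(a,\mathbf e)\le1+\sum_ie^{-j}\theta_i\le1+T^2(T^{21}+K/m).$$
Except with probability $5\bar d/T$, the encoding is drawn from $S_{i(u,y)}$, and then $-\log\psi(y,\mathbf e)\le c_u(y)+1$. In every case $-\log\psi(y,\mathbf e)\le\log K$. Jensen's inequality now gives
$$H(y|\mathbf e)\le\Phi+1+\frac{5\bar d}{T}\log K+\log\big(1+T^{23}+T^2K/m\big)\le\Phi+\log(1+K/N)+O(\log T).\qquad\square$$

### A.3 Corollaries 4.1 and 4.2

**Corollary 4.1 (Fractional Covers).** Take $c_u(a)=x_u\log\max\{1,\gamma_u(a)\}+\log(2+2d_u)$. On an edge, $(1-x_u)+(1-x_v)\le1$. The left side of the constraint in (2) is therefore at most
$$\sum_{u,v:\,\mathbf A_{uv}=1}\frac{1+\gamma_u(a)+\gamma_v(b)}{4d_ud_v}\le\frac{3N}4\le N\bar d,$$
where we used $\sum_u\gamma_u(a)=N$. Since $\gamma\log(1/\gamma)\le1$, the cost of $c$ is at most
$$N^{-1}\sum_ux_u\mathrm{KL}(\mu_u\|\mu)+1+\log(2+2\bar d).$$
Apply Theorem 4.1. For the last claim take $x\equiv\frac12$. $\square$

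**A bound from fractional matchings.** Let $\omega_{uv}=\omega_{vu}\ge0$ be supported on edges, with $\sum_v\omega_{uv}\le1$ for all $u$. Define
$$Q(u,v,a)=\omega_{uv}\min\{\mu_u(a),\mu_v(a)\}/N,$$
and let $|Q|$ be its total mass. We claim that
$$2\Phi\ge\sum_{u,v,a}Q(u,v,a)\log\frac{\gamma_u(a)}{\bar d\,\omega_{uv}}-(1-|Q|).\tag{7}$$
For feasible $c$, put
$$B(u,v,a)=\mathbf A_{uv}\mu(a)\gamma_u(a)\gamma_v(a)e^{-c_u(a)-c_v(a)}/(N\bar d).$$
The constraints with $a=b$ give $\sum B\le1$. Hence $\sum Q\log(B/Q)\le1-|Q|$, by $\log x\le x-1$. On the support of $Q$,
$$\frac BQ\ge\frac{\gamma_u(a)}{\bar d\,\omega_{uv}}\,e^{-c_u(a)-c_v(a)}.$$
Finally, $\sum Q\,(c_u(a)+c_v(a))\le2\,\mathbb E\,c_u(y)$ because $c\ge0$. This proves (7).

**Corollary 4.2 (Smooth Label Shift).** Take $\omega=\mathbf A/\Delta$. Then $|Q|=1-\delta$ and $\bar d\,\omega_{uv}\le1$. Let
$$r(u,a)=\mu_u(a)/N-\sum_vQ(u,v,a)\ge0,\qquad r(a)=\sum_ur(u,a)\le\mu(a).$$
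The total mass of $r$ is $\delta$. Since $\gamma_u(a)\le1/\mu(a)$,
$$I(y;u)-\sum Q\log\gamma_u(a)=\sum_{u,a}r(u,a)\log\gamma_u(a)\le\sum_ar(a)\log\frac1{r(a)}\le\delta\log\frac K\delta.$$
Combine this with (7) and $P\ge\Phi$. $\square$

### A.4 Theorem 4.2(a), and the Upper Bound in (b)

**Part (a).** The upper bound follows from Corollary 4.1. For the lower bound let $L=\lfloor e^\ell/2\rfloor$. We may assume $L\ge2\bar d$, since otherwise $\ell=O(\eta_N)$.

By linear programming duality, a maximum fractional matching has weight $\tau^*$. By half-integrality (Balinski, 1965), there is one, $\omega$, whose components are edges of weight $1$ and odd cycles with weights $\frac12$. List the domains component by component, following each cycle in order, and put unmatched domains last. Cut the list into $L$ intervals whose sizes differ by at most one. Let $y$ be the index of the interval containing $u$.

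All nonzero $\gamma_u(a)$ lie in $[L/2,2L]$, so $\mathrm{KL}(\mu_u\|\mu)\le\ell$. Each cut is crossed by weight at most $1$, so $|Q|\ge2(\tau^*-L)/N$. By (7) and $L\le\sqrt N$,
$$P\ge\frac{\tau^*-L}N\log\frac L{2\bar d}-\frac12\ge\frac{\tau^*}N\ell-O(\eta_N).\qquad\square$$

**Upper bound in (b).** We use Theorem 1 of Li & El Gamal (2018). For finite random variables $X,Y$, it gives a finite random variable $Z$, independent of $X$, with
$$H(Y|Z)\le I(X;Y)+\log(1+I(X;Y))+O(1).$$

Fix a minimum vertex cover. Put each of its domains in a group of its own, and group the other domains by degree. Apply the cited result with $X$ the group of $u$ and $Y=y$. Draw $\mathbf e$ from the conditional law of $Z$ given $(X,y)$.

Then $\xi_u=0$ on the cover, and the $\xi_u$ sum to zero on every other group. Every edge meets the cover, so the encoder is optimal by Lemma 4.1(3).

The singleton groups of the cover contribute at most $\tau\ell/N$ to $I(X;y)$. Any other group $\mathcal D$ contributes at most $(|\mathcal D|/N)\log(N/|\mathcal D|)$. The sum of the latter terms is at most the entropy of the variable that equals $0$ on the cover and $1+d_u$ elsewhere. This variable is a nonnegative integer of mean at most $1+\bar d$, so its entropy is at most $1+\log(2+\bar d)$. Since also $I(X;y)\le\log N$, we obtain $H(y|\mathbf e)\le\tau\ell/N+O(\eta_N)$. $\square$

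### A.5 The Lower Bound in Theorem 4.2(b)

Put $\lambda=1+\log N$ and $T=\lceil100\bar d\lambda\rceil$. We may assume $\ell\ge20\log T$, since otherwise the bound is trivial. Then $N\ge T^{40}$. Since $W$ is nondecreasing in $K$, we may take $K=\lfloor Ne^\ell\rfloor$. Set
$$L=e^\ell/T^3,\qquad t=T^{-16},\qquad k=\lfloor tL\rfloor,\qquad D=8N^2\lambda.$$
Both $\log L$ and $\log k$ equal $\ell-O(\log T)$, and
$$DL/(NK)\le16\lambda/T^3.\tag{8}$$
For a probability vector $q$, write $q(S)=\sum_{u\in S}q_u$.

We use two published inequalities for independent $0/1$ variables $X_i$.

- **Disjoint occurrence** (van den Berg & Kesten, 1985). The probability that several increasing events occur with pairwise disjoint certificates is at most the product of their probabilities.
- **Self-bounding functions** (Boucheron et al., 2013, Theorem 6.12). Let $Y=\max_{f\in\mathcal F}\sum_if_iX_i$, where $\mathcal F$ is a compact set of vectors with entries in $[0,1]$. Then
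$$\log\mathbb E\,e^{sY}\le(e^s-1)\,\mathbb EY\qquad(s\ge0).\tag{9}$$
The theorem applies because setting $X_i=0$ lowers $Y$ by at most $f_i^*X_i$, where $f^*$ is a maximizer. These decreases lie in $[0,1]$ and sum to at most $Y$.

The first lemma will allow a union bound over all optimal encoders.

**Lemma A.1 (Containers).** *There is a family of at most $e^{7N^2\lambda}$ compact convex sets of probability vectors, called containers, that depends only on $G$ and has two properties. First, the set $\mathcal Q$ of every optimal encoder lies in some container. Second, for $q,q'$ in the same container,*
$$|q^\top\mathbf Aq'-\rho|\le N^{-4},\qquad |b^\top\mathbf Ab'-4N\bar d|\le4N^{-2},\tag{10}$$
*where $b=\mathbf 1+Nq$ and $b'=\mathbf 1+Nq'$. In particular, $b^\top\mathbf Ab'\le5N\bar d$.*

*Proof.* Consider all sets $\mathcal Q$ of probability vectors that contain $\pi$ and satisfy the identity in Lemma 4.1(2). For each, let $\Pi$ be the orthogonal projection onto the span of $\mathcal Q-\pi$. Then $\Pi\mathbf A\Pi=0$.

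Partition $[-1,1]^{N\times N}$ into $(2N^6)^{N^2}$ cubes of side $N^{-6}$. For each cube containing such a projection, take the closed convex hull of all corresponding sets $\mathcal Q$. If $q\in\mathcal Q$ and $q'\in\mathcal Q'$ correspond to the same cube, then
$$q^\top\mathbf Aq'-\rho=(q-\pi)^\top\Pi\mathbf A(\Pi'-\Pi)(q'-\pi).$$
The outer vectors have norm at most $1$, while $\|\mathbf A\|\le N$ and $\|\Pi'-\Pi\|\le N^{-5}$. This gives the first inequality, which passes to closed convex hulls. For the second, apply the first to $(q+\pi)/2$ and $(q'+\pi)/2$. $\square$

The next lemma produces the independent sets. Outside them and a small exceptional set, no posterior can put much mass on a single domain or on a typical sparse random set.

**Lemma A.2 (Two Independent Sets).** *Let $R\subseteq[N]$ contain each domain independently with probability $t$. Every container $\mathcal B$ has independent sets $J,J'$ and a set $Z$ with $|Z|\le N/T$ such that $U=[N]\setminus(J\cup J'\cup Z)$ satisfies*
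$$\max_{q\in\mathcal B}q_u\le\sqrt{T/N}\quad(u\in U),\qquad\mathbb E\max_{q\in\mathcal B}q(R\cap U)\le2T^{-3}.$$

*Proof.* Let $J'$ consist of the domains $u$ with $q_u>\sqrt{T/N}$ for some $q\in\mathcal B$. An edge inside $J'$ would give $q^\top\mathbf Aq'>T/N$, contrary to (10). So $J'$ is independent.

Each rule $R\mapsto q^R\in\mathcal B$ defines a vector $s_u=N\,\mathbb E[q^R_u\mathbb 1_{u\in R}]$. These vectors form a compact convex set. Put $\theta=T^{-3}$, and fix a rule maximizing $\sum_u\log(\theta+s_u)$. Let $C=\{u:s_u>\theta\}$. By first-order optimality, the vector $s'$ of any rule satisfies
$$\sum_u\frac{s'_u}{\theta+s_u}\le\sum_u\frac{s_u}{\theta+s_u}\le N.$$
Hence $\sum_{u\notin C}s'_u\le2\theta N$, which gives $\mathbb E\max_{q\in\mathcal B}q(R\setminus C)\le2\theta$.

Take a maximal matching in $G[C]$. Let $Z$ be its vertex set and $\sigma(v)$ the partner of $v\in Z$. Then $J=C\setminus Z$ is independent. It remains to bound $|Z|$.

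Write $b^R=\mathbf 1+Nq^R$ and $\bar b=\mathbb Eb^R$. Let $\mathbb P_u$ be the law of $R$ reweighted by the density $b^R_u/\bar b_u$, and put
$$m_{uv}=\mathbb P_u(v\in R)-t.$$
The density is at most $N+1$, so $\mathbb P_u$ has divergence at most $\lambda$ from the law of $R$. That law is a product, so
$$\sum_v\mathrm{kl}(t+m_{uv}\,\|\,t)\le\lambda,$$
where $\mathrm{kl}$ is binary relative entropy. We have $\mathrm{kl}(t+x\|t)\ge2x^2$ always, and $\mathrm{kl}(t+x\|t)\ge x^2/(2t)$ for $x\le0$. Therefore
$$\sum_vm_{uv}^2\le\lambda/2,\qquad\sum_{v:\,m_{uv}<0}m_{uv}^2\le2t\lambda.\tag{11}$$

Let $R'$ be an independent copy of $R$. Since $\mathbb E[b^R_u(\mathbb 1_{v\in R}-t)]=\bar b_um_{uv}$, inequality (10) gives
$$\begin{aligned}
&\sum_{u,u'}\sum_{v\in Z}\mathbf A_{uu'}\bar b_u\bar b_{u'}\,m_{uv}m_{u'\sigma(v)}\\
&\qquad=\sum_{v\in Z}\mathbb E\Big[(\mathbb 1_{v\in R}-t)(\mathbb 1_{\sigma(v)\in R'}-t)\big((b^R)^\top\mathbf Ab^{R'}-4N\bar d\big)\Big]\le\frac4N.
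\end{aligned}\tag{12}$$

For fixed $u,u'$, the negative products $m_{uv}m_{u'\sigma(v)}$ have total absolute value at most $2\lambda\sqrt t$, by (11) and Cauchy–Schwarz. Also $\bar b^\top\mathbf A\bar b\le5N\bar d$. The negative terms on the left of (12) thus have total absolute value at most
$$10N\bar d\lambda\sqrt t\le NT^{-7}/10.$$

Now consider the terms with $u=v$ and $u'=\sigma(v)$. For $v\in Z$,
$$\bar b_vm_{vv}=t+s_v-t\bar b_v\ge\theta/2$$
unless $\bar b_v>\theta/(2t)$. Since $\sum_v\bar b_v=2N$, there are at most $4NT^{-13}$ such exceptions. So at least $|Z|-8NT^{-13}$ terms are at least $\theta^2/4$, and (12) implies
$$\big(|Z|-8NT^{-13}\big)\frac{T^{-6}}4\le\frac{NT^{-7}}{10}+\frac4N.$$
As $N\ge T^{40}$, this gives $|Z|\le N/T$. $\square$

For each container, fix these sets and a maximum matching in the bipartite graph $G[J\cup J']$. Let the matching have $\nu$ edges and vertex set $V$. By König's theorem, this bipartite graph has a vertex cover of size $\nu$. Hence
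$$\tau\le|U|+\nu+N/T.\tag{13}$$
We will show that the cross-entropy is at least about $\ell$ per domain of $U$, and at least about $\ell$ per edge of the matching.

**The label profile.** Let $X_{ua}$, for $u\in[N]$ and $a\in[K]$, be independent Bernoulli variables of mean $1/L$. Let $S_a=\{u:X_{ua}=1\}$, and let $\mu_u$ be uniform on $\{a:X_{ua}=1\}$.

The row sums have mean $K/L\ge NT^3/2$, and the column sums have mean $N/L\ge\sqrt N$. By Chernoff's bound, with probability at least $1/2$, all row sums are within a factor $1\pm1/T$ of their mean and all column sums are within a factor $2$ of theirs. On this event $1/(4K)\le\mu(a)\le4/K$, and
$$\frac{\mu_u(a)}N\le\Big(1+\frac2T\Big)\frac{L}{NK}X_{ua},\qquad \frac L8\le\gamma_u(a)\le8L\quad\text{if }X_{ua}=1.\tag{14}$$
In particular, $\mathrm{KL}(\mu_u\|\mu)\le\ell$ for all $u$.

**Lemma A.3 (Short Lists).** *Fix a container $\mathcal B$. With probability at least $1-2e^{-D}$, there is a set $\mathcal X\subseteq[N]\times[K]$ of size at most $D$ with the following property. For every list $\Lambda$ of at most $k$ labels and every $q\in\mathcal B$, the set*
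$$S_\Lambda=\{u\in U:\ X_{ua}=1\text{ and }(u,a)\notin\mathcal X\text{ for some }a\in\Lambda\}$$
*satisfies $q(S_\Lambda)\le1/T$.*

*Proof.* Call a nonempty set $S\subseteq U$ *loaded* if some $q\in\mathcal B$ has $q_u\ge1/(T^2|S|)$ for all $u\in S$. By Lemma A.2, loaded sets have size at least $\sqrt N/T^3$.

Suppose a subset of $U$ contains no loaded set. For any $q\in\mathcal B$, the $w$-th largest entry of $q$ on this subset is then below $1/(T^2w)$. The subset therefore has mass at most $\lambda/T^2\le1/T$. So it suffices to ensure that no $S_\Lambda$ contains a loaded set.

Fix a size $w$ for which loaded sets exist. Let $Y$ be the maximum of $|S\cap R|$ over loaded sets of size $w$. Lemma A.2 gives $\mathbb EY\le T^2w\cdot2T^{-3}=2w/T$. By (9) with $s=3$,
$$\Pr(Y\ge w)\le\exp\big(-3w+2(e^3-1)w/T\big)\le e^{-5w/2}.$$

A *witness* is a set of entries $\{(u,a_u):u\in S\}$ such that $S$ is loaded, all $X_{ua_u}=1$, and at most $k$ distinct labels appear. For $k$ fixed labels, the union of their sets $S_a$ is stochastically dominated by $R$. Moreover, $k\log K\le T^{-18}\sqrt N\le w/2$. A union bound over lists shows that a witness of size $w$ exists with probability at most $e^{-2w}$.

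By the disjoint occurrence inequality, the probability that there are disjoint witnesses of total size at least $D$ is at most
$$\sum_{r\ge1}\ \sum_{w_1+\dots+w_r\ge D}e^{-2(w_1+\dots+w_r)}\le e^{-D}\sum_{r\ge1}\Big(\sum_{w\ge1}e^{-w}\Big)^r\le2e^{-D}.$$
Outside this event, let $\mathcal X$ be the union of a maximal family of disjoint witnesses. Then $|\mathcal X|\le D$, and every witness meets $\mathcal X$. Hence no $S_\Lambda$ contains a loaded set. $\square$

**Lemma A.4 (Matched Domains).** *Fix a container $\mathcal B$, and define*
$$F(S)=\max_{q\in\mathcal B}\sum_{u\in S\cap V}\log(1+Nq_u).$$
*With probability at least $1-e^{-D}$,*
$$\frac L{NK}\sum_aF(S_a)\le\frac\nu N\,\ell+O(1).$$

*Proof.* Let $\sigma$ now exchange partners in the matching on $V$. For $S\subseteq V$, let $b=\mathbf 1+Nq$ and $b'=\mathbf 1+Nq'$ come from maximizers for $S$ and $\sigma(S)$. By (10) and $\log x\le\log(LT)+x/(LT)$,
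$$F(S)+F(\sigma(S))=\sum_{u\in S}\log(b_ub'_{\sigma(u)})\le|S|\log(LT)+\frac{b^\top\mathbf Ab'}{LT}\le|S|\,\ell+\frac NL.$$
The sets $S_a\cap V$ and $\sigma(S_a\cap V)$ have the same distribution, with expected size $2\nu/L$. Thus $Y=\sum_aF(S_a)$ satisfies
$$\frac L{NK}\,\mathbb EY\le\frac\nu N\,\ell+\frac12.$$
The variable $Y/\lambda$ is a maximum of linear forms in the $X_{ua}$ with coefficients in $[0,1]$. Apply (9) with $s=1/\lambda$, and use $e^s-1\le s+s^2$. With probability at least $1-e^{-D}$,
$$Y\le(1+1/\lambda)\,\mathbb EY+D\lambda^2.$$
The claim follows from (8) and $\ell\le\lambda\le T/100$. $\square$

**Completing the proof.** Since $3e^{-D}e^{7N^2\lambda}<1/2$, some matrix $X$ satisfies (14) and the conclusions of Lemmas A.3 and A.4 for every container. Fix the resulting profile. Take any optimal encoder and a container that contains its set $\mathcal Q$.

The list $\Lambda(\mathbf e)=\{a:p(a|\mathbf e)>1/k\}$ has at most $k$ labels. Almost surely, if $u\in U$ and $y\in\Lambda(\mathbf e)$, then $(u,y)\in\mathcal X$ or $u\in S_{\Lambda(\mathbf e)}$. The first event has probability at most $1/T$, by (8) and (14). The second has conditional probability at most $1/T$ given $\mathbf e$, by Lemma A.3 applied to $q(\mathbf e)$. A label outside the list incurs loss at least $\log k$. Therefore
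$$\mathbb E[c_u(y)\mathbb 1_{u\in U}]\ge\Big(\frac{|U|}N-\frac2T\Big)\log k\ge\frac{|U|}N\,\ell-O(\log T).$$

By Lemma 4.1(1) and (14), $c_u(a)\ge\log(L/8)-\log(1+N\bar q^{\,a}_u)$ whenever $X_{ua}=1$. Each $\bar q^{\,a}$ lies in the container. So (14) and Lemma A.4 give
$$\mathbb E[c_u(y)\mathbb 1_{u\in V}]\ge\frac{2\nu}N\log\frac L8-\Big(1+\frac2T\Big)\frac L{NK}\sum_aF(S_a)\ge\frac\nu N\,\ell-O(\log T).$$

The sets $U$ and $V$ are disjoint, and $c\ge0$. Adding the two bounds and using (13), we conclude that
$$H(y|\mathbf e)\ge\frac{|U|+\nu}N\,\ell-O(\log T)\ge\frac\tau N\,\ell-O(\eta_N).\qquad\square$$
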